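\documentclass[11pt]{article}

\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vx}{\mathbf{x}}

\title{Convergence and Oscillation for Fluid Models of Kelly-type\\
Networks of Many-server Queues with Abandonment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steady-state fluid approximations presume that the fluid model settles at its equilibrium. We study when this happens in open multiclass networks of first-come-first-served many-server queues with abandonment. The networks are of Kelly type: the classes at a station share one service time density and one patience time distribution, both with finite mean. Routing and loads are arbitrary. Suppose that at each station with finitely many servers the service time has a nondecreasing renewal density, or a bounded convex renewal density and finite variance, or a hazard rate within a factor of two of the service rate. We prove that the flows and server contents of every fluid solution then converge to unique equilibrium values. So does each queue whose equilibrium waiting time is unique. For Poisson arrivals and continuous patience distributions, the initially empty stochastic networks have the same limiting contents as size and time grow. Some condition on the service times is necessary: we construct a network in which only one station violates ours, and which has a periodic fluid solution with long-run throughput below the equilibrium value.
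\end{abstract}

\section{Introduction}

This paper concerns the long-time behavior of networks of many-server queues in which customers of several classes follow different routes and may abandon while waiting. For a single station, \citet{Whitt2006} introduced a fluid model with general service and patience times and proposed its equilibrium as an approximation of the steady state. \citet{KR2010} and \citet{Zhang2013} obtained such models as limits of the stochastic system, using elapsed and residual times respectively.

Whether the fluid model approaches its equilibrium is a separate question. Our starting point is \citet{LZ2014}, who treat one station with one class; their journal version assumes a convex or concave renewal function. They name systems with several classes and several server pools as the goal beyond that model. \citet{AKKR2021} prove convergence at noncritical loads when the service hazard rate is decreasing or is bounded away from zero and infinity. They also treat one station with priority classes and a common service distribution. Fluid models of many-server networks are developed in \citet{LW2011a} and \citet{KP2024}. We know of no earlier global convergence theorem for multiclass many-server networks with abandonment and arbitrary routes, even with exponential service.

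The single-server theory suggests what to hope for. Subcritical first-come-first-served (FCFS) networks can be unstable when service rates depend on the class \citep{Bramson1994}. For networks of \emph{Kelly type}, where the rates depend only on the station, \citet{Bramson1996} proved convergence of the fluid model at loads up to one by means of an entropy function. We ask whether this theorem survives many servers, abandonment and overload. The comparison argument of \citet{LZ2014} is not available here, since more flow on one route can mean less on another.

The answer depends on the shape of the service time distributions. Theorem~\ref{thm:main} proves convergence for all routings, all loads and all patience distributions with finite mean, under a condition on each service distribution separately. The condition admits exponential, two-stage Erlang and hyperexponential distributions, Pareto (Lomax) distributions with finite variance, and hazard rates of any shape within a factor of two of the service rate. Infinite-server stations may have any service density with finite mean. Theorem~\ref{thm:stoch} carries the result to the stochastic network when the patience distributions are continuous. Theorem~\ref{thm:periodic} shows that the condition cannot be dropped. One overloaded station with uniformly distributed service times can keep a Kelly-type network oscillating forever, and then the equilibrium does not even give the long-run average throughput.

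Several ingredients have precedents. Measuring flows by their relative entropy is the idea of \citet{Bramson1996}, and \citet{AKKR2021} use an entropy of the age distribution at one station. That a queue smooths its input is central to the work of \citet{RS2005} on single-server stations. Uniqueness for traffic equations of the kind used here was proved by \citet{KKRV2001} for reentrant lines and by \citet{AFRT2006} for loss networks with routing. We include a short proof but do not count it as new. Periodic fluid behavior is known for deterministic service times \citep{LW2011b} and for mean-field networks with priorities \citep{RSV2009}. Our example has service densities and no priorities. The main new steps are an entropy inequality for a many-server station with abandonment (Proposition~\ref{prop:station}) and the construction of the example.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} introduces the entropy and explains the idea of the proof, which is completed in Section~\ref{sec:proof}. The periodic solution is built in Section~\ref{sec:periodic}, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain two auxiliary lemmas and the proof for the stochastic networks.

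\section{Fluid Models of Many-server Networks}\label{sec:model}

We write $C_x=(x,\infty)$ and $F^c=1-F$. For a function $f$ on $[0,\infty)$ and a measure $A$ on $\R$, let $f*A(t)=\int_{(-\infty,t]}f(t-s)A(ds)$. A function in place of $A$ is read as a density.

There are finitely many stations $j$ and classes $k,l$. Each class belongs to one station, and we write $k\in j$. Replacing a class subscript by $j$ means summing over $k\in j$. Station $j$ has $N_j\in(0,\infty]$ units of servers, service time distribution $G_j$ and patience time distribution $F_j$. It serves its classes together in FCFS order. Class $k$ fluid arrives from outside at rate $\alpha_k\ge0$. A fraction $P_{lk}$ of the class $l$ fluid that completes service becomes class $k$, and the remainder leaves. Fluid that abandons leaves the network. Fixed routes, including those that revisit a station, are obtained by using one class for each step.

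\begin{assumption}\label{as:basic}
The substochastic matrix $P$ has spectral radius less than one, and all entries of $(\mathrm{Id}-P^\top)^{-1}\alpha$ are positive. Each $G_j$ has a density $g_j$ and a finite mean $1/\mu_j$. Each $F_j$ is a distribution on $[0,\infty)$ with finite mean.
\end{assumption}

This assumption holds throughout. It allows atoms in $F_j$; zero patience gives a loss station. The \emph{capacity} of station $j$ is $c_j=\mu_jN_j$.

Let the locally finite measures $E_k$, $A_k$ and $D_k$ record the times at which class $k$ fluid arrives, enters service and completes service. The initial queue is described by the restriction of $E_k$ to $(-\infty,0]$, and the initial residual service times by a measure $\zeta_k$ on $(0,\infty)$. Both are finite. Fluid reaching station $j$ at time $r$ is offered service at time $\sigma_j(r)\in[r\vee0,\infty]$. The FCFS rule says that $\sigma_j$ is nondecreasing. The offered waiting time is $w_j(r)=\sigma_j(r)-r$, and $p_j(r)$ is the fraction of that fluid which stays until the offer. For $k\in j$ and Borel sets $B$,
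\begin{gather}
F_j^c(w_j(r))\le p_j(r)\le F_j^c(w_j(r)-),\label{eq:p}\\
A_k(B)=\int\ind{\sigma_j(r)\in B}\,p_j(r)E_k(dr).\label{eq:A}
\end{gather}
Following \citet{Zhang2013}, the state at time $t\ge0$ consists of the residual patience times in the virtual buffer, which holds all fluid not yet offered service, and the residual service times:
\begin{align}
\mathcal R_k(t)(C_x)&=\int\ind{r\le t<\sigma_j(r)}F_j^c(x+t-r)E_k(dr),&&x\in\R,\label{eq:R}\\
\mathcal Z_k(t)(C_x)&=\zeta_k(C_{x+t})+\int_{[0,t]}G_j^c(x+t-s)A_k(ds),&&x\ge0.\label{eq:Z}
\end{align}
The queue length is $Q_k(t)=\mathcal R_k(t)(C_0)$ and the amount in service is $Z_k(t)=\mathcal Z_k(t)(C_0)$. The stations are linked by
\begin{equation}\label{eq:route}
D_k(dt)=\zeta_k(dt)+g_j*A_k(t)\,dt,\qquad E_k(dt)=\alpha_k\,dt+\sum_lP_{lk}D_l(dt),\qquad t>0.
\end{equation}
Finally, the capacity and non-idling constraints are
\begin{equation}\label{eq:idle}
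Z_j(t)\le N_j,\qquad\text{and}\qquad \sigma_j(t)=t,\ p_j(t)=1\ \text{ whenever }Z_j(t)<N_j.
\end{equation}
A \emph{fluid solution} is any family satisfying \eqref{eq:p}--\eqref{eq:idle}. With one class, no feedback and continuous $F$, these are the equations used by \citet{LZ2014}, indexed by arrival time. We will not need the solution to be determined by its initial state.

\section{Convergence to Equilibrium States}\label{sec:results}

In equilibrium, class $k$ has a constant arrival rate $\lambda_k$ and a constant throughput $\gamma_k$, and station $j$ serves the same fraction $\beta_j$ of each of its classes. This leads to the traffic equations
\begin{equation}\label{eq:traffic}
\lambda_k=\alpha_k+\sum_lP_{lk}\gamma_l,\qquad \gamma_k=\beta_j\lambda_k\ \ (k\in j),\qquad \beta_j=\min(1,c_j/\lambda_j).
\end{equation}

\begin{proposition}\label{prop:traffic}
Equations \eqref{eq:traffic} have exactly one nonnegative solution, and all its entries are positive.
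\end{proposition}

Station $j$ is called underloaded if $\lambda_j<c_j$ and overloaded if $\lambda_j>c_j$. Its set of equilibrium waiting times is $\Omega_j=\{0\}$ if it is underloaded, and otherwise the compact interval
\[
\Omega_j=\{\omega\ge0:F_j^c(\omega)\le\beta_j\le F_j^c(\omega-)\}.
\]
This is a single point if, for example, $F_j$ is strictly increasing on $[0,\infty)$. Let $u_j=\sum_{n\ge1}g_j^{*n}$ be the renewal density of $G_j$.

\begin{assumption}\label{as:service}
Each station with $N_j<\infty$ satisfies at least one of the following.
\begin{enumerate}
\item[(i)] $u_j$ is nondecreasing.
\item[(ii)] $u_j$ is bounded and convex on $(0,\infty)$, and $G_j$ has finite variance.
\item[(iii)] $\frac12\mu_jG_j^c\le g_j\le2\mu_jG_j^c$.
\end{enumerate}
\end{assumption}

Different stations may satisfy different conditions. The exponential distribution satisfies all three. A sum of two independent exponentials with rates $\theta_1,\theta_2$ has $u(t)=\mu(1-e^{-(\theta_1+\theta_2)t})$ and satisfies (i). Any mixture of exponentials with bounded density and finite variance satisfies (ii). Indeed, with hats denoting Laplace transforms, $1-\hat g$ is then a complete Bernstein function. Its reciprocal $1+\hat u$ is therefore a Stieltjes function \citep[Theorem~7.3]{SSV2012}, so $u$ is completely monotone.

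\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:basic} and~\ref{as:service}, every fluid solution satisfies, for all $j$ and $k\in j$,
\[
D_k((t,t+1])\to\gamma_k,\qquad
\mathcal Z_k(t)(C_x)\to\gamma_k\int_x^\infty G_j^c(s)\,ds\quad(x\ge0),\qquad
\operatorname{dist}(w_j(t),\Omega_j)\to0
\]
as $t\to\infty$. If $\Omega_j=\{\omega_j\}$, then also $\mathcal R_k(t)(C_x)\to\lambda_k\int_0^{\omega_j}F_j^c(x+s)\,ds$ for all $x\in\R$.
\end{theorem}

The $n$th \emph{stochastic network} has Poisson external arrivals with rates $n\alpha_k$ and $\lceil nN_j\rceil$ servers at station $j$. Arrival streams, service times, patience times and routing decisions are independent, and the network starts empty. Let $Z_k^n(t)$ and $Q_k^n(t)$ be the numbers of class $k$ customers in service and in queue, divided by $n$.

\begin{theorem}\label{thm:stoch}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:service} hold and that each $F_j$ is continuous on $\R$. Let $t_n\to\infty$ and $k\in j$. Then $Z^n_k(t_n)\to\gamma_k/\mu_j$ in probability. If $\Omega_j=\{\omega_j\}$, then also $Q_k^n(t_n)\to\lambda_k\int_0^{\omega_j}F_j^c(s)\,ds$ in probability.
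\end{theorem}

The times $t_n$ may grow arbitrarily fast. Hence, whenever these quantities have limiting distributions as $t\to\infty$, those distributions concentrate at the equilibrium values.

\begin{theorem}\label{thm:periodic}
There is a network with fixed routes that satisfies Assumption~\ref{as:basic} and has the following properties.
\begin{enumerate}
\item[(a)] One station is an overloaded loss station with uniformly distributed service times. Every other station is underloaded and has exponential service times or infinitely many servers. Patience times are deterministic, possibly zero.
\item[(b)] It has a nonconstant periodic fluid solution. In this solution $\lim_{t\to\infty}D_k((0,t])/t<\gamma_k$ for the final class $k$ of every route but one, and the remaining route does not exceed its equilibrium throughput.
\end{enumerate}
\end{theorem}

\section{Preliminary Analysis}\label{sec:prelim}

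For $x\ge0$ and $y>0$ put
\[
\psi(x|y)=x\log(x/y)-x+y,
\]
with $0\log0=0$ and $\psi(0|0)=0$. This function is nonnegative, jointly convex and homogeneous of degree one, hence subadditive. So if $e_k=\alpha_k+\sum_lP_{lk}d_l$ with $d_l\ge0$, then \eqref{eq:traffic} gives
\begin{equation}\label{eq:routing-ent}
\sum_k\psi(e_k|\lambda_k)\le\sum_{k,l}P_{lk}\psi(d_l|\gamma_l)\le\sum_l\psi(d_l|\gamma_l).
\end{equation}
For $k\in j$ let $\pi_k=\lambda_k/\lambda_j=\gamma_k/\gamma_j$. The entropy of a nonnegative vector $\vx=(x_k)_{k\in j}$ splits into a part due to its total and a part due to its class mix:
\begin{equation}\label{eq:split}
\sum_{k\in j}\psi(x_k|\pi_ky)=\psi(x_j|y)+K_j(\vx),\qquad K_j(\vx)=\sum_{k\in j}x_k\log\frac{x_k}{\pi_kx_j}.
\end{equation}
The function $K_j$ is continuous, nonnegative, convex and homogeneous of degree one. It is strictly convex on each simplex where $x_j$ equals a positive constant.

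\begin{proof}[Proof of Proposition~\ref{prop:traffic}]
The right side of the first equation in \eqref{eq:traffic} is a continuous function of $\lambda$ that maps the box $[0,(\mathrm{Id}-P^\top)^{-1}\alpha]$ into itself. Brouwer's theorem gives a solution. Every solution is positive, because $\beta_j>0$ and every class can be reached from outside. If $(\lambda',\gamma',\beta')$ is a second solution, then \eqref{eq:routing-ent} and \eqref{eq:split} yield
\[
\sum_j\big[\psi(\lambda_j'|\lambda_j)+K_j(\lambda')\big]\le\sum_j\big[\psi(\lambda_j'\wedge c_j|\lambda_j\wedge c_j)+\beta_j'K_j(\lambda')\big].
\]
Now $\psi(x\wedge c|y\wedge c)\le\psi(x|y)$, with equality only if $x=y$ or $x,y\le c$. Hence $\beta'=\beta$. For given $\beta$, the system \eqref{eq:traffic} is linear and nonsingular, so $\lambda'=\lambda$.
\end{proof}

\paragraph{Entire solutions.}
We remove the initial state by working on the whole time axis. An \emph{entire solution} consists of measures $A_k$ on $\R$ with $\sup_tA_k((t,t+1])<\infty$, nondecreasing functions $\sigma_j$ with $\sigma_j(r)\in[r,\infty]$, and functions $p_j$. We set
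\begin{equation}\label{eq:entire}
d_k=g_j*A_k,\qquad Z_k=G_j^c*A_k,\qquad e_k=\alpha_k+\sum_lP_{lk}d_l,\qquad E_k(dr)=e_k(r)\,dr,
\end{equation}
and require \eqref{eq:p}, \eqref{eq:A} and \eqref{eq:idle} on all of $\R$. Statements about rates and about $p_j$ are meant almost everywhere. By Lemma~\ref{lem:regular} in the appendix, $A_k$ has a density $a_k$, and
\begin{equation}\label{eq:a}
Z_j'=a_j-d_j,\qquad a_j=e_j\ \text{ on }\{Z_j<N_j\},\qquad a_j=d_j\ \text{ on }\{Z_j=N_j\}.
\end{equation}
We say that the solution has \emph{equilibrium flows} if $e_k\equiv\lambda_k$ and $a_k\equiv d_k\equiv\gamma_k$ for all $k$. Lemma~\ref{lem:compact} shows that time shifts have subsequences converging to entire solutions.

Until the end of Section~\ref{sec:proof}, Assumption~\ref{as:service} is in force. Fix an entire solution. When a station is fixed we drop $j$, and write $e,a,d$ for its total rates and $\ve,\va,\vd$ for the vectors of class rates. If $N<\infty$, put $I=N-Z$.

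In cases (i) and (ii), $u$ is monotone and tends to $\mu$ by the elementary renewal theorem. Let $\nu$ be the finite signed measure with $\nu([0,t])=u(t+)$. Then $\nu*G^c=u-u*g=g$, so $d$ has the continuous version
\begin{equation}\label{eq:nu}
d=\nu*Z=c-\nu*I .
\end{equation}
In case (iii), $d\le2\mu Z$. Thus $d$ is bounded at every station with $N<\infty$. At the other stations $d_k=g*e_k$. It follows that $e_k\le b+\sum_lP_{lk}\,g_{(l)}*e_l$ for a constant $b$, where $g_{(l)}$ is the service density of class $l$. On iterating, the remainder tends to zero in $L^1_{\rm loc}$ because $P^m\to0$. Hence \emph{all rates in an entire solution are bounded}.

The waiting fluid that will eventually be served is $q(t)=\int\ind{r\le t<\sigma(r)}p(r)e(r)\,dr$. By \eqref{eq:p}, \eqref{eq:A} and \eqref{eq:idle},
\begin{equation}\label{eq:q}
0\le q\le F^c*e,\qquad q'=pe-a,\qquad q=0\ \text{ on }\{Z<N\}.
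\end{equation}
In particular $q$ is bounded.

\paragraph{Inequalities up to boundary terms.}
Call a sequence $(t_n)$ \emph{settling} if the shifts by $t_n$ converge, as in Lemma~\ref{lem:compact}, to an entire solution with equilibrium flows. Write $f\preceq h$ if there is a bounded function $\epsilon$, tending to zero along every settling sequence, such that
\[
\int_s^t(f-h)\le\epsilon(s)+\epsilon(t)\qquad\text{for all }s<t.
\]
This relation is transitive and is preserved by nonnegative linear combinations. Along a settling sequence the shifts of $e_k$ and $d_k$ converge in $L^1_{\rm loc}$, and those of $Z$ converge locally uniformly. The shifts of the total $a$ also converge in $L^1_{\rm loc}$, since they converge weakly to $\gamma$ and $a\ge e\wedge d$.

We use three instances of the relation:
\begin{equation}\label{eq:rules}
Z'\preceq0;\qquad\quad d\preceq e\ \text{ if }\lambda<c;\qquad\quad g*f\preceq f.
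\end{equation}
In the third, $f$ is any bounded function whose shifts converge in $L^1_{\rm loc}$ to one constant along all settling sequences. For the first, take $\epsilon=|Z-\gamma/\mu|$. For the second, $\int_s^t(d-e)\le Z(s)-Z(t)+q(s)$, and $q(t_n)=0$ eventually because $Z(t_n)\to\lambda/\mu<N$. The third follows from $\int_s^t(g*f-f)=G^c*f(s)-G^c*f(t)$.

\paragraph{Intuition.}
Think of $\psi$ as the irregularity of a flow. External arrivals bring none, and by \eqref{eq:routing-ent} routing creates none. If the stations create none either, the averaging caused by random service times must eventually remove all of it. A station treats its classes alike, so it cannot increase the part due to the class mix. The difficulty lies in the total flow. A full station admits fluid exactly when earlier fluid departs, so a short disturbance of its input can be replayed many times in its output. Assumption~\ref{as:service} limits this echo, and Section~\ref{sec:periodic} exploits it.

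\section{Proof of the Convergence}\label{sec:proof}

For a fixed station define the gaps in Jensen's inequality
\[
J=g*\psi(a|\gamma)-\psi(d|\gamma)\ge0,\qquad \Lambda=g*K(\va)-K(\vd)\ge0.
\]
Note that $J$ is unchanged if $\gamma$ is replaced by another positive constant. For each station with $N<\infty$, choose one case of Assumption~\ref{as:service} that it satisfies. In case (i), put $\bar e=e\wedge c$ and $\Gamma=g*\psi(\bar e|c)-\psi(d|c)$. At every other station put $\Gamma=J/10$.

\begin{proposition}\label{prop:station}
At every station, $\Gamma\ge0$ and
\begin{equation}\label{eq:station}
\sum_{k\in j}\psi(d_k|\gamma_k)+\Gamma+\Lambda\preceq\sum_{k\in j}\psi(e_k|\lambda_k).
\end{equation}
If $\Gamma+\Lambda\equiv0$, then $\va$ is constant.
\end{proposition}

\begin{proof}
We treat the class mix first, then the total flow in each case, and finally the case of equality.

\paragraph{The class mix.}
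The function $K$ is a supremum of countably many linear forms, and \eqref{eq:A} applies the same positive linear map to every class. Hence $\int_BK(\va)\le\int_{\sigma^{-1}(B)}pK(\ve)$ for Borel sets $B$. If $r\le s<\sigma(r)$, then $p(r)\le F^c(s-r)$. Therefore
\[
\int_s^tK(\va)\le\int_s^tK(\ve)+F^c*K(\ve)(s).
\]
Since $F^c$ is integrable, this gives $K(\va)\preceq K(\ve)$. It also shows that the shifts of $K(\va)$ tend to zero in $L^1_{\rm loc}$ along settling sequences. By \eqref{eq:rules}, $K(\vd)+\Lambda=g*K(\va)\preceq K(\ve)$. In view of \eqref{eq:split}, inequality \eqref{eq:station} will follow from
\begin{equation}\label{eq:total}
\psi(d|\gamma)+\Gamma\preceq\psi(e|\lambda).
\end{equation}

If $N=\infty$, then $a=e$ and $\gamma=\lambda$, so \eqref{eq:total} follows from \eqref{eq:rules}. Let $N<\infty$, and put $\ell=\log((\lambda\vee c)/c)$. It is enough to prove either \eqref{eq:total} or
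\begin{equation}\label{eq:total2}
\psi(d|c)+\Gamma\preceq\psi(e|\lambda\vee c).
\end{equation}
The two coincide when $\lambda\ge c$. When $\lambda<c$, we have $\psi(x|\lambda)=\psi(x|c)+x\log(c/\lambda)+\lambda-c$, so \eqref{eq:total2} and $d\preceq e$ imply \eqref{eq:total}.

\paragraph{Nondecreasing renewal density.}
Here $\nu\ge0$, so $d\le c$ by \eqref{eq:nu}. We claim that
\begin{equation}\label{eq:Ibound}
I\le G^c*(c-\bar e).
\end{equation}
Suppose $I(t)>0$. If $I$ has no zero before $t$, then $I(t)=G^c*(c-e)(t)$ by \eqref{eq:a}, and the claim holds. Otherwise let $b$ be the last zero before $t$ and put $\tilde I=I\mathbf 1_{[b,\infty)}$. On $(b,t)$ we have $I'=c-e-\nu*I$. Thus
\[
\tilde I'+\nu*\tilde I\le c-\bar e\qquad\text{on }(-\infty,t).
\]
Convolve with $G^c$ and evaluate at $t$. As $G^c*\tilde I'=\tilde I-g*\tilde I$ and $G^c*\nu=g$, the left side becomes $I(t)$. This proves \eqref{eq:Ibound}.

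Convolving \eqref{eq:Ibound} with $\nu$ gives $g*\bar e\le d\le c$. Since $\psi(\cdot|c)$ decreases on $[0,c]$,
\begin{equation}\label{eq:Gamma}
\Gamma\ge g*\psi(\bar e|c)-\psi(g*\bar e|c)\ge0.
\end{equation}
Moreover $\psi(d|c)+\Gamma=g*\psi(\bar e|c)\preceq\psi(\bar e|c)\le\psi(e|\lambda\vee c)$, which is \eqref{eq:total2}.

\paragraph{Convex renewal density.}
Now $\kappa=-u'$ is nonnegative and nonincreasing, and \eqref{eq:nu} reads
\begin{equation}\label{eq:kappa}
d=c-u(0+)I+\kappa*I.
\end{equation}
So $a=d\ge c$ on $\{I=0\}$, and $d$ is nonincreasing on every interval where $I$ vanishes.

Let $\phi(x)=\psi(x\vee\lambda|\lambda)$, a nondecreasing convex $C^1$ function. We first show that $\phi(a)\preceq\phi(e)$. On $\{q=0\}$ we have $a=pe\le e$. On a component $(s',t')$ of $\{q>0\}\cap(s,t)$, we have $I=0$ and
\[
\phi(e)-\phi(a)\ge\phi(pe)-\phi(a)\ge\phi'(d)\,q'.
\]
There $\phi'(d)$ is nonnegative and nonincreasing, so integration by parts gives $\int_{s'}^{t'}\phi'(d)q'\ge-\phi'(d(s'))q(s')$. This bound is zero unless $s'=s$. Summing over the components,
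\[
\int_s^t\big(\phi(a)-\phi(e)\big)\le\phi'(d(s))\,q(s).
\]
Along a settling sequence $d(t_n)\to\gamma\le\lambda$ by \eqref{eq:nu}, so the right side tends to zero.

Next we check the pointwise bound
\begin{equation}\label{eq:pointwise}
\psi(a|\gamma)\le\phi(a)+\psi(e\wedge\lambda|\lambda)+\ell(a-c).
\end{equation}
If $\lambda\le c$, it holds because either $a=e$ or $a\ge c\ge\lambda$. Let $\lambda>c$, so that $\gamma=c$. Where $a=e$, it follows from $\psi(a|c)=\psi(a|\lambda)+\ell a-(\lambda-c)$ and $\lambda-c\ge\ell c$. Where $a\ge c$, it follows by integrating $\log(x/c)\le\phi'(x)+\ell$ from $c$ to $a$.

Finally, $u-\mu$ is nonnegative, and it is integrable because its Laplace transform stays bounded at zero when the variance is finite. By \eqref{eq:kappa},
\[
\int_s^t(d-c)=-\mu\int_s^tI+(u-\mu)*I(s)-(u-\mu)*I(t).
\]
The function $(u-\mu)*I$ is bounded and has the same limit along all settling sequences. Hence $a-c=Z'+d-c\preceq0$. Now \eqref{eq:pointwise} gives
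\[
\psi(d|\gamma)+J=g*\psi(a|\gamma)\preceq\psi(a|\gamma)\preceq\phi(e)+\psi(e\wedge\lambda|\lambda)=\psi(e|\lambda),
\]
which implies \eqref{eq:total}.

\paragraph{Hazard rate within a factor of two.}
Fix $t$ with $d(t)>0$. Then $\tilde g(x)=g(x)a(t-x)/d(t)$ is a probability density, and its relative entropy with respect to $g$ is $J(t)/d(t)$. The function $\mu G^c/g$ takes values in $[1/2,2]$. Its mean is $1$ under $g$ and $y=\mu Z(t)/d(t)$ under $\tilde g$. Pinsker's inequality therefore gives $J\ge\frac89d\,(y-1)^2$. Since $y-1-\log y\le\frac45(y-1)^2$ for $y\ge1/2$,
\[
\psi(d|\mu Z)=d\,(y-1-\log y)\le\tfrac9{10}J.
\]
If $d(t)=0$, then $Z(t)=0$ and the inequality between the outer terms is trivial.

On $\{I=0\}$ we have $Z'=0$ and $\psi(a|c)=\psi(d|\mu Z)$. On $\{I>0\}$ we have $a=e=Z'+d$, so
\[
\psi(a|c)=\psi(e|\lambda\vee c)+\ell Z'+\big[\ell d-c(\exp\ell-1)\big].
\]
The bracket is at most $\ell d-\mu Z(\exp\ell-1)$, whose supremum over real $\ell$ is $\psi(d|\mu Z)$. On both sets, then, $\psi(a|c)\le\psi(e|\lambda\vee c)+\ell Z'+\frac9{10}J$. Together with $\psi(d|c)+J\preceq\psi(a|c)$, this proves \eqref{eq:total2}.

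\paragraph{Equality.}
Suppose that a bounded, possibly vector-valued $f$ satisfies $g*\Psi(f)\equiv\Psi(g*f)$ for a strictly convex $\Psi$. Then $f(t-x)=g*f(t)$ for almost all $(t,x)$ with $g(x)>0$. The periods of $f$ thus form a closed subgroup of $\R$ of positive measure, and $f$ is constant.

Let $\Gamma+\Lambda\equiv0$. If $\Gamma=J/10$, the observation shows that $a$ is constant. In case (i), it shows with \eqref{eq:Gamma} that $\bar e$ is constant, and then $d=\bar e$. If this constant is below $c$, then $e=d$. If it equals $c$, then $\nu*I\equiv0$ and so $I\equiv0$. In either event $a$ is constant by \eqref{eq:a}. If $a\equiv0$ we are done. Otherwise $\va$ takes values in a simplex on which $K$ is strictly convex, and $\Lambda\equiv0$ makes $\va$ constant.
\end{proof}

\begin{proposition}\label{prop:entire}
Under Assumptions~\ref{as:basic} and~\ref{as:service}, every entire solution has equilibrium flows. Moreover, each $w_j$ is continuous and takes values in $\Omega_j$.
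\end{proposition}

\begin{proof}
Let $\Delta$ be the sum of $\Gamma+\Lambda$ over all stations. We first note that $\Delta\equiv0$ implies equilibrium flows. In that case all $a_k=d_k$, and hence all $e_k$, are constant. By \eqref{eq:A}, $a_k=\beta_j'e_k$ for a factor $\beta'_j$ common to all $k\in j$, and $\beta_j'\le1$ by \eqref{eq:q}. (Take $\beta_j'=1$ if $e_j=0$.) Also $a_j=\mu_jZ_j\le c_j$, and $\beta_j'=1$ if this inequality is strict. So the constants solve \eqref{eq:traffic}, and Proposition~\ref{prop:traffic} identifies them.

For a general entire solution, sum \eqref{eq:station} over the stations and use \eqref{eq:routing-ent}. This gives $\Delta\preceq0$, that is,
\begin{equation}\label{eq:Delta}
\int_s^t\Delta\le\epsilon(s)+\epsilon(t).
\end{equation}
In particular $\Delta$ is integrable over $\R$. Its integral over a bounded interval is lower semicontinuous along convergent sequences of shifts. Indeed, the $e_k$ and $d_k$ converge boundedly in $L^1_{\rm loc}$, while the $a_k$ converge weakly and enter only through convex integral functionals. So every limit of shifts by times tending to $+\infty$ or $-\infty$ has $\Delta\equiv0$, and hence equilibrium flows. By Lemma~\ref{lem:compact} there are thus settling sequences $s_n\to-\infty$ and $t_n\to\infty$. Inserting them in \eqref{eq:Delta} shows that $\Delta\equiv0$.

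We turn to the waiting times. At an underloaded station $Z<N$, so $w\equiv0$. Consider any other station. Since $\gamma>0$, $\sigma$ is finite somewhere. If $r<r'$ and $\sigma(r)<\infty$, apply \eqref{eq:A} to the open and to the closed interval with endpoints $\sigma(r)$ and $\sigma(r')$. This gives $\gamma(\sigma(r')-\sigma(r))=\lambda\int_r^{r'}p$. Hence $\sigma$ is finite and Lipschitz, and
\[
w'=p/\beta-1.
\]
By \eqref{eq:p}, $w'>0$ while $w<\min\Omega$ and $w'<0$ while $w>\max\Omega$. Also $|w'|$ is bounded away from zero while $w$ is bounded away from $\Omega$. If $w(r_0)<\min\Omega$, then going backward in time $w$ becomes negative, which is impossible. If $w(r_0)>\max\Omega$, then $w(r)$ grows at least linearly as $r\to-\infty$. As $F$ has finite mean, $p$ is then integrable over $(-\infty,r_0]$, so $\sigma$ is bounded below. This contradicts $a\equiv\gamma>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
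Let $t_n\to\infty$. By Lemma~\ref{lem:compact}, along a subsequence the shifts by $t_n$ converge to an entire solution, to which Proposition~\ref{prop:entire} applies. This gives the limit of $D_k((t_n,t_n+1])$. The shifts of $A_k$ converge vaguely to $\gamma_k\,dt$ and have uniformly bounded mass on unit intervals. Since $G_j^c$ is integrable and $\zeta_k(C_{t_n})\to0$, the limit of $\mathcal Z_k(t_n)(C_x)$ follows from \eqref{eq:Z}.

The shifts of $\sigma_j$ are monotone and have a continuous limit, so they converge locally uniformly. Hence $w_j(t_n)$ converges to a point of $\Omega_j$. If $\Omega_j=\{\omega_j\}$, the shifted range of integration in \eqref{eq:R} is an interval with endpoints tending to $-\omega_j$ and $0$, which gives the limit of $\mathcal R_k(t_n)(C_x)$. As $(t_n)$ was arbitrary, the theorem follows.
\end{proof}

\section{A Network that Oscillates}\label{sec:periodic}

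This section proves Theorem~\ref{thm:periodic}. Suppose that the input of an overloaded loss station is interrupted very briefly once per unit of time, and that service takes slightly less than one unit. The servers can then lock together, so that the output is on for half of each period and nearly off for the other half. When it switches off, a series of small downstream queues empty one after another, and each releases a short burst of cross traffic. Suitably delayed, these bursts together cause the next interruption.

\paragraph{The network.}
Let $\varepsilon>0$ be a sufficiently small absolute constant. Choose $n$ with $0.9^n\le\varepsilon^2/2$ and let $m=3n$. Put
\[
x_i=\varepsilon^{m+2-i}\ \ (0\le i\le m),\qquad \eta=x_0,\qquad H_0=1,\qquad c_i=1+H_{i-1}-x_i,\qquad H_i=\frac{c_iH_{i-1}}{1+H_{i-1}}.
\]
Then $H_{i-1}-x_i\le H_i\le H_{i-1}$, so $H_i=1+O(\varepsilon)$ and $c_i=2+O(\varepsilon)$. All constants in $O(\cdot)$ are absolute. A large service rate $\mu$ is chosen last, and $o(1)$ refers to $\mu\to\infty$ with $\varepsilon$ fixed. The stations are as follows.
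\begin{center}
\begin{tabular}{llll}
Station & Service time & Size & Patience\\\hline
$V_1,\dots,V_n$ & exponential with rate $\mu$ & capacity $5$ & $0$\\
$M$ & uniform on $[1-\eta,1]$ & $N$ servers & $0$\\
$B_i$, $1\le i\le m$ & exponential with rate $\mu$ & capacity $c_i$ & $1$\\
$L_i$, $1\le i\le m$ & uniform, mean $2-\theta-\frac38x_i$, range $\frac1{10}x_i$ & infinite & $0$
\end{tabular}
\end{center}
The numbers $N>0$ and $\theta\in[0,1]$ will come out of the construction. There are $m+1$ routes, each with external arrival rate one. The \emph{main route} is $V_1,\dots,V_n,M,B_1,\dots,B_m$. The $i$th \emph{side route} is $B_i,L_i,V_{\lceil i/3\rceil}$.

\paragraph{A fixed point.}
All rates in this section have period one. Candidates for the output and the input of $M$ are taken from the sets
\begin{align*}
\mathcal D&=\Big\{d:\ 0\le d\le1,\ \textstyle\int_0^1d=\frac12\Big\},\\
\mathcal E&=\big\{e:\ 0\le e\le1,\ \ e\ge1-\mu^{-1/2}\text{ on }[\varepsilon,1-\varepsilon],\ \ e\le\varepsilon^2\text{ on }[0,\eta]\big\},
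\end{align*}
which are closed and convex in $L^1(\R/\mathbb Z)$. Given $(d,e)\in\mathcal D\times\mathcal E$, we compute a response of each station.

At $M$, put $I(t)=\sup_{s\le t}\int_s^t(d-e)$ and $a=d-I'$. The mean of $d-e$ is negative, so the supremum may be restricted to $s\in[t-1,t]$. We have $a=e$ on $\{I>0\}$ and $a=d\le e$ on $\{I=0\}$. Hence $a\in\mathcal D$. Its convolution with the service density of $M$ is
\[
\tilde d(t)=\frac1\eta\int_0^\eta a(t+z)\,dz,
\]
which also lies in $\mathcal D$.

Set $v_0=d$. Suppose that the main route reaches $B_i$ at a rate $v=v_{i-1}$ with $0\le v\le H_{i-1}$ and mean $1/2$. The total content $y$ of $B_i$ should solve
\[
y'=1+v-\min(\mu y,c_i).
\]
Since $3/2<c_i$, the period map sends a large interval $[0,Y]$ into itself, and a periodic solution exists. Any periodic solution has $\mu y<c_i$ somewhere. The distance between two solutions is nonincreasing, and decreases strictly when they differ and the smaller one has $\mu y<c_i$. So the periodic solution is unique.

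Put $q=(y-c_i/\mu)^+$ and $\sigma(r)=r+q(r)/c_i$. As $q'\le x_i$ and $q$ has a zero, $q\le x_i$. Thus nobody abandons at $B_i$. We have $\sigma'=(1+v)/c_i$ on $\{q>0\}$ and $\sigma'=1$ elsewhere. By \eqref{eq:A}, at time $\sigma(r)$ the main and side routes enter service at the respective rates
\begin{equation}\label{eq:entry}
v(r)/\sigma'(r)\qquad\text{and}\qquad1/\sigma'(r).
\end{equation}
The total entry rate is $c_i$ on $\{q>0\}$ and $1+v$ elsewhere, so the amount in service is $y-q$, as required. Let $v_i$ and $s_i$ be the output rates of the two routes, obtained by convolution with the exponential density. Then $v_i\le H_{i-1}s_i$ and $v_i+s_i\le c_i$, whence $v_i\le H_i$. The mean of $v_i$ is $1/2$, so the recursion continues.

For the stations $L_i$ we take
\[
\theta=\theta(d)=\varepsilon+\int_\varepsilon^{1-\varepsilon}\min\big(1,(3d(t)-1)^+\big)\,dt.
\]
The output $b_i(t)$ of $L_i$ is the average of $s_i$ over the window of length $x_i/10$ centered at $t+\theta+3x_i/8$.

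We treat $V_1,\dots,V_n$ in order. If $f$ is the total input rate of one of them, its content solves $Z'=f-\mu Z$ with downward reflection at $5/\mu$. The period map is a contraction, so there is a unique periodic solution. The admitted fraction is $p=1$ on $\{Z<5/\mu\}$. On the complement, $f\ge5$ and $p=5/f$. Let $\tilde e\le1$ be the rate at which the main route leaves $V_n$. Let $\Pi\tilde e\in\mathcal E$ be its pointwise truncation to the bounds that define $\mathcal E$.

The map $(d,e)\mapsto(\tilde d,\Pi\tilde e)$ is continuous in $L^1$. To see this, let the inputs of a station converge in $L^1$. Then $I$, $y$ or $Z$ converges uniformly, by the formula for $I$ or by uniqueness and the Arzel\`a--Ascoli theorem. The entry rates of the classes then converge weakly. At $M$ this follows from $a=d-I'$, and at $B_i$ from \eqref{eq:A}. At the stations $V$ it holds because every weak limit of the fractions $p$ satisfies $pf=Z'+\mu Z$. Convolution with the service density turns weak convergence into $L^1$ convergence. The service density of $L_i$ depends continuously in $L^1$ on $d$.

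The range of the map is relatively compact, since $\tilde d$ and $\tilde e$ are Lipschitz with constants $1/\eta$ and $\mu$. Schauder's theorem gives a fixed point $(d,e)$. It remains to prove that the truncation does nothing at this point. The estimates below are uniform over fixed points.

\paragraph{The output of $M$.}
Since $d=\tilde d$, the content $Z=G^c*a$ of $M$ satisfies $Z'=a-d=-I'$. We define $N$ to be the constant $Z+I$. Then $M$ obeys the equations of a loss station with $N$ servers, with $pe=a$. Direct integration gives
\begin{equation}\label{eq:h}
Z(t)=\frac12-\frac\eta2h(t),\qquad h(t)=\frac2\eta\int_0^\eta\Big(1-\frac z\eta\Big)a(t+z)\,dz.
\end{equation}
Given $d(t)$ and $0\le a\le1$, the value $h(t)$ is smallest when the mass of $a$ is pushed to the right end of $[t,t+\eta]$. Hence $h\ge d^2$. Also $h(0)\le\varepsilon^2$, because $a\le e$. At a zero of $I$ the content is maximal, so $h(t)\le h(0)$. Therefore
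\[
d(t)\le\varepsilon\qquad\text{whenever }I(t)=0.
\]

On $[\varepsilon,1-\varepsilon]$ the function $I$ cannot leave zero, since $d$ is continuous and $I'=d-e$ would be negative just after it left. It has a zero in this interval, since otherwise $a=e$ there and the mean of $a$ would exceed $1/2$. Let $\tau$ be the first one. Then $a\ge1-o(1)$ on $[\varepsilon,\tau)$ and $a=d\le\varepsilon$ on $[\tau,1-\varepsilon]$. Consequently
\begin{equation}\label{eq:tau}
\tau=\tfrac12+O(\varepsilon),\qquad \tau-\eta\le\theta\le\tau,
\end{equation}
and the following holds for $i=0$:
\begin{equation}\label{eq:pattern}
v_i\ge H_i-o(1)\ \text{ on }[\varepsilon+x_i,\tau-x_i],\qquad v_i\le\varepsilon+o(1)\ \text{ on }[\tau+x_i,1-\varepsilon].
\end{equation}

\paragraph{The bursts.}
Assume \eqref{eq:pattern} for $i-1$, and consider $B_i$. Write $x=x_i$ and $\xi=x_{i-1}=\varepsilon x$. On $[\tau+\xi,1-\varepsilon]$ we have $1+v-c_i=-1+O(\varepsilon)$. Since $q\le x$, the queue reaches zero at a first time $T\ge\tau+\xi$ and stays there until $1-\varepsilon$. From $q'\le x$ we get $q\le3\varepsilon x$ on $[T-1,2\varepsilon]$.

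On $[\varepsilon+\xi,\tau-\xi]$ we have $y'\ge x-o(1)$, while the number of servers $c_i/\mu$ is $o(1)$. So on $[\varepsilon+2\xi,\tau-\xi]$ the queue is positive and grows at rate $x-o(1)$. Using $|q'|\le1$ and \eqref{eq:tau}, we obtain $q(\tau+\xi)=x(\frac12+O(\varepsilon))$. Hence
\begin{equation}\label{eq:times}
\sigma(\tau+\xi)=\tau+x\big(\tfrac14+O(\varepsilon)\big),\qquad T=\tau+x\big(\tfrac12+O(\varepsilon)\big).
\end{equation}

By \eqref{eq:entry}, the main route enters service at a rate of at least $H_i-o(1)$ on $[\sigma(\varepsilon+2\xi),\sigma(\tau-\xi)]$, which contains $[\varepsilon+x/2,\tau-x/2]$. It enters at a rate of at most $\varepsilon+o(1)$ on $[T,1-\varepsilon]$, which contains $[\tau+2x/3,1-\varepsilon]$. Convolution with the exponential density now gives \eqref{eq:pattern} for $i$.

The side route always enters at a rate of at most $2$. On $(\sigma(\tau+\xi),T)$ its rate is $2+O(\varepsilon)$. During a window $[\sigma(r_1),\sigma(r_2)]\subset[T-1,\tau-\xi]$ of length $x/10$, the amount that enters is
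\[
r_2-r_1=\frac x{10}+\frac{q(r_1)-q(r_2)}{c_i}\le\frac x{10}\big(1+O(\varepsilon)\big),
\]
because either $q(r_1)\le3\varepsilon x$ or $q$ increases on $[r_1,r_2]$. Exponential service changes these window averages by $o(1)$.

If $|t|\le x/20$, the window defining $b_i(t)$ lies in $[\tau+0.275x-\eta,\tau+0.475x]$. By \eqref{eq:times} and $\eta\le\varepsilon x$, it is inside $(\sigma(\tau+\xi),T)$. If $t\in[\varepsilon/2,1-\varepsilon/2]$, the window lies in $[T,\tau+1-\xi]$, since $x\le\varepsilon^2$. Thus, for small $\varepsilon$ and then large $\mu$, every $i$ satisfies
\begin{equation}\label{eq:bursts}
b_i\ge1.9\ \text{ on }[-x_1/20,x_1/20],\qquad b_i\le1.1\ \text{ on }[\varepsilon/2,1-\varepsilon/2].
\end{equation}

\paragraph{Closing the loop.}
Each station $V$ receives three side routes and the main route. On $[\varepsilon/2,1-\varepsilon/2]$ its input rate is at most $4.3$ by \eqref{eq:bursts}, so $p=1$. On $[-x_1/20,x_1/20]$ its input rate is at least $5.7$. It therefore fills within time $o(1)$ and stays full, so $p\le5/5.7<0.9$ on $[-x_1/40,x_1/40]$. Let $S$ be a sum of $n$ independent exponential variables with rate $\mu$. For large $\mu$,
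\begin{align*}
\tilde e(t)&\ge\mathbb P(S\le\varepsilon/2)\ge1-\frac{2n}{\varepsilon\mu}\ge1-\mu^{-1/2},&&t\in[\varepsilon,1-\varepsilon],\\
\tilde e(t)&\le0.9^n+\mathbb P(S>x_1/40)\le\varepsilon^2,&&t\in[0,\eta].
\end{align*}
So $\tilde e\in\mathcal E$ and $e=\Pi\tilde e=\tilde e$. With $N$ and $\theta$ now fixed, the responses form a periodic entire solution, which is nonconstant by \eqref{eq:pattern}. Taking its state at time zero as the initial state gives a periodic fluid solution.

By \eqref{eq:h}, $N=\max Z\le1/2$, so the capacity $c_M=N/(1-\eta/2)$ is less than $0.6$. The traffic equations are therefore solved with losses only at $M$. Each station $V$ receives $4<5$, station $M$ receives $1>c_M$, and $B_i$ receives $1+c_M<c_i$. This proves (a). In equilibrium each side route has throughput one, whereas in the periodic solution it loses a positive amount at its last station in every period. The main route has average throughput $1/2$. This is at most its equilibrium throughput $c_M$, because $N$ is at least the mean content $(1-\eta/2)/2$ of $M$. This proves (b). \qed

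\section{Conclusion}\label{sec:conclusion}

For single-server FCFS networks, Bramson's theorem needs only equal mean service times within each station. For many-server networks with abandonment, even equal distributions do not guarantee convergence. They do guarantee it, at all loads, when each station passes a test that involves only its own service distribution.

We have not characterized the service distributions for which convergence always holds. Assumption~\ref{as:service} is sufficient, and for a single station it does not cover every case in \citet{LZ2014} and \citet{AKKR2021}. Our example uses an overloaded station and deterministic patience times, and we have not shown that its periodic solution is attracting. It remains open whether oscillation is possible when all stations are underloaded, and whether it can persist in the steady state of the stochastic networks.

\appendix

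\section{Some Auxiliary Lemmas}

The two lemmas below use only Assumption~\ref{as:basic}.

\paragraph{Regularity.}
The definition of an entire solution allows $A_k$ to be any measure. The constraints rule out singular parts.

\begin{lemma}\label{lem:regular}
In an entire solution each $A_k$ is absolutely continuous, and \eqref{eq:a} holds.
\end{lemma}

\begin{proof}
Fix a station. By \eqref{eq:entire}, $Z(t)-Z(s)=A((s,t])-\int_s^td$. So $Z$ is right continuous with only upward jumps, and $O=\{Z<N\}$ is open. The monotone function $\sigma$ is the identity on $O$, so $\sigma^{-1}(B)=B$ for $B\subset O$. By \eqref{eq:A}, $A_k=E_k$ on $O$.

If $Z(t-)<N$, then $\sigma$ is the identity just to the left of $t$. Hence $\sigma^{-1}(\{t\})\subset\{t\}$ and $A(\{t\})=0$. If $Z(t-)=N$, a jump is excluded by $Z\le N$. Thus $Z$ is continuous. The Stieltjes measure of a continuous function of locally bounded variation vanishes on the Borel subsets of any level set. Therefore $A(dt)=d(t)\,dt$ on $\{Z=N\}$. Since $A_k\le A$, the lemma follows.
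\end{proof}

\paragraph{Limits of time shifts.}
The shift by $t_n$ is given by $A_k^n(B)=A_k(t_n+B)$, $\sigma_j^n(r)=\sigma_j(t_n+r)-t_n$ and $p_j^n(r)=p_j(t_n+r)$, and similarly for $E_k$, $D_k$ and $Z_k$. For an entire solution, $D_k(dt)=d_k(t)\,dt$.

\begin{lemma}\label{lem:compact}
Consider a fluid solution and times $t_n\to\infty$, or an entire solution and arbitrary times $t_n$. The masses that $A_k$ and $E_k$ give to unit intervals are bounded. Along a subsequence, the shifts converge to an entire solution in the following sense: $A^n_k$ converges vaguely, $E_k^n$ and $D_k^n$ in total variation on bounded sets, $Z_k^n$ locally uniformly, $\sigma_j^n$ almost everywhere, and $p_j^n$ weakly$^*$ in $L^\infty$.
\end{lemma}

\begin{proof}
The bound needs proof only for fluid solutions. If $N_j<\infty$, choose $h>0$ with $G_j^c(h)>0$. Then $A_j((t-h,t])\le N_j/G_j^c(h)$. If $N_j=\infty$, then $A_k=E_k$ on $(0,\infty)$. So by \eqref{eq:route}, the finite numbers $m_k(T)=\sup_{t\le T}A_k((t-1,t])$ satisfy $m(T)\le b+P^\top m(T)$ for a vector $b$ independent of $T$. Hence $m(T)\le(\mathrm{Id}-P^\top)^{-1}b$, and \eqref{eq:route} gives the bound for $E_k$.

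Choose a subsequence along which $A_k^n$, $\sigma_j^n$ and $p_j^n$ converge as stated, using Helly's theorem for $\sigma_j^n$. Denote the limits by $A_k$, $\sigma_j$ and $p_j$, and define the other quantities by \eqref{eq:entire}. Approximating $g$ in $L^1$ by continuous functions of compact support shows that $g*A_k^n\to g*A_k$ in $L^1_{\rm loc}$. The contribution of $\zeta_k$ vanishes in the limit. So $D_k^n$ and $E_k^n$ converge as claimed.

Condition \eqref{eq:p} passes to the limit, because $F^c(w)$ is lower and $F^c(w-)$ is upper semicontinuous in $w$. Let $\varphi$ be continuous with support in a bounded interval $(s,t)$, and set $\varphi(\infty)=0$. Then
\[
\int\varphi(\sigma^n)p^n\,dE_k^n\to\int\varphi(\sigma)p\,dE_k .
\]
On bounded sets this follows from the convergences already obtained. The tails are uniformly small, since the integrand vanishes for $r>t$ and is at most $\|\varphi\|_\infty F^c(s-r)$ in absolute value. This proves \eqref{eq:A}.

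Vague convergence gives $Z^n(t)\to Z(t)$ unless $t$ is an atom of $A$, so $Z\le N$. It also gives
\begin{equation}\label{eq:usc}
\limsup_nZ^n(s_n)\le Z(s)\qquad\text{whenever }s_n\to s.
\end{equation}
On a compact subset of the open set $\{Z<N\}$ we thus have $Z^n<N$ for large $n$. There $\sigma^n$ is the identity and $p^n=1$. This proves \eqref{eq:idle}, so the limit is an entire solution. By Lemma~\ref{lem:regular}, $A_k$ has no atoms, and so $Z_k^n$ converges locally uniformly.
\end{proof}

\section{The Stochastic Networks}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
In the $n$th network move the time origin to $t_n$. Let $E_k^n$, $A_k^n$ and $D_k^n$ be the counting measures of arrivals, service entries and completions, divided by $n$. Let $\sigma_j^n(r)$ be the first time, not before $r$, at which fewer than $\lceil nN_j\rceil$ of the visits to station $j$ that began strictly before $r$ are unfinished. This function is nondecreasing. A customer arriving at $r$ enters service at $\sigma_j^n(r)$ if its patience exceeds $\sigma_j^n(r)-r$, and abandons otherwise.

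Number all visits in order of arrival, and mark each with its patience time, service time and next class. The arrival time, class and offered service time of a visit are determined by the external arrivals and the marks of earlier visits. Fix $t$ and a continuous $\varphi$ with compact support. For large $n$, each of
\begin{gather*}
\int\varphi\,dA_k^n-\int\varphi(\sigma^n(r))F^c(\sigma^n(r)-r)E_k^n(dr),\qquad
\int\varphi\,dD_k^n-\int\varphi\cdot(g*A_k^n),\\
\int\varphi\,dE_k^n-\alpha_k\int\varphi-\sum_lP_{lk}\int\varphi\,dD_l^n,\qquad Z_k^n(t)-G^c*A_k^n(t),\\
Q_k^n(t)-\int\ind{r\le t<\sigma^n(r)}F^c(t-r)E_k^n(dr)
\end{gather*}
is therefore a sum of martingale differences over the visits, apart from a centered Poisson term in the third. In particular, the mean measures satisfy the linear relations used in the first paragraph of the proof of Lemma~\ref{lem:compact}. So the expected masses of unit intervals are bounded, uniformly in $n$ and in position. Since $F^c$ and $G^c$ are integrable, each of the five differences then has variance $O(1/n)$.

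The random measures are tight in the vague topology, and the $\sigma_j^n$ lie in a compact space of monotone functions. Pass to a subsequence and use Skorokhod's representation. We may then assume that almost surely the measures converge vaguely to limits $E_k,A_k,D_k$, and that $\sigma_j^n\to\sigma_j$ at the continuity points of $\sigma_j$. We may also assume that the differences tend to zero for a countable determining family of $\varphi$, and for a countable dense set of $t$ containing $0$. In all the integrals, the contribution of the distant past is uniformly small in expectation, and hence negligible along a further subsequence.

The second and third differences give $D_k(dt)=d_k\,dt$ and $E_k(dt)=e_k\,dt$, with $d_k$ and $e_k$ as in \eqref{eq:entire}. Since $E_k$ has no atoms and $F$ is continuous, the first gives \eqref{eq:A} with $p=F^c(w)$. The fourth, together with
\[
Z^n(t)-Z^n(s)=A^n((s,t])-D^n((s,t]),
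\]
shows that $Z^n(t)\to Z(t)=G^c*A(t)$ off the atoms of $A$, and that \eqref{eq:usc} holds. So \eqref{eq:idle} follows as in Lemma~\ref{lem:compact}.

It remains to bound the masses of unit intervals along each path. At stations with $N<\infty$ the bound follows from $Z\le N$. At the others $A_k=E_k$. Hence $e_k\le e_k^0+\sum_lP_{lk}\,g_{(l)}*e_l$, where $e_k^0$ has deterministically bounded integrals over unit intervals. On iterating, the expected integral of the remainder over any bounded interval tends to zero. This gives the required bound almost surely.

The limit is thus almost surely an entire solution, and Proposition~\ref{prop:entire} applies. The last two differences at $t=0$ now give the stated limits, as in the proof of Theorem~\ref{thm:main}. These limits are deterministic and do not depend on the subsequence, so the convergence holds in probability.
\end{proof}

\end{document}
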